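# Borwein–Wiersma decompositions of partial inverses of monotone operators with linear graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a maximal monotone operator with a linear graph on a real Hilbert space. It is known that $A$ is the sum of a subdifferential and a skew operator exactly when $\operatorname{dom}A\subset\operatorname{dom}A^*$. We study what remains true without any hypothesis on the domain.

We show that some partial inverse of $A$ is such a sum if and only if a continuous linear map from $\operatorname{gra}A$ to $\operatorname{gra}A^*$ preserves the pairing $\langle x,x^*\rangle$. At least one of $A$ and $A^*$ always has this property, and we describe all operators that lack it. We also show that $A$ is always the sum of a skew-adjoint operator, possibly unbounded, and the inverse of a Borwein–Wiersma decomposable operator with closed domain.

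# Chapter 1. Introduction

This paper concerns the following question: can every maximal monotone operator with a linear graph be built from subdifferentials and skew operators?

A monotone matrix is the gradient of a convex quadratic function plus an antisymmetric matrix. Following Asplund [3], Borwein and Wiersma [5] asked which monotone operators have a similar splitting
$$A=\partial f+S,$$
with $f$ convex and $S$ skew. Yao [12, Theorem 4.4.1] obtained it for maximal monotone operators on a Hilbert space that have a linear graph and a *closed* domain. Bauschke, Wang and Yao [4] then showed, in reflexive spaces, that closedness can be weakened to $\operatorname{dom}A\subset\operatorname{dom}A^*$, and that this inclusion is necessary. The inclusion can fail badly: the two domains may meet only at $0$, see Arlinskiĭ and Tretter [2].

To go further, one must allow a change of variables. The simplest one is Spingarn's partial inverse $A_V$ [11], which exchanges input and output on the orthogonal complement of a closed subspace $V$. In finite dimensions, such exchanges give the hybrid matrices of circuit theory [1]. We determine exactly when a suitable $V$ restores the splitting. The results of [4] and [12] concern the case $V=X$, and we use both as tools.

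Chapter 2 collects definitions and properties of the Cayley transform.

Chapter 3 treats the operators that have a continuous partial inverse. Its method, which extends part of a polar decomposition to an orthogonal operator, comes from work on the distance to the invertible operators, see Rørdam [10] and Bouldin [6].

Chapter 4 proves the first main result: *a maximal monotone operator $A$ with a linear graph has a decomposable partial inverse if and only if a continuous linear map $\operatorname{gra}A\to\operatorname{gra}A^*$ preserves the pairing.* Consequently, *$A$ or $A^*$ always has a decomposable partial inverse.* Most of the work is needed when no partial inverse is continuous.

Chapter 5 proves the second main result: *every such $A$ equals $S+(\partial g+R)^{-1}$, where $S$ is skew-adjoint and $R$ is continuous and antisymmetric.* Chapter 6 lists two open questions.

In what follows, $X$ is a real Hilbert space, not necessarily separable, and $P_V$ is the projector onto $V$. A *contraction* is a linear operator of norm at most $1$. We write $|L|=(L^*L)^{1/2}$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Dimensions are Hilbert dimensions.

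# Chapter 2. Auxiliary results

## 2.1 Definitions

**Definition 2.1.1** A *linear relation* is an operator $A\colon X\rightrightarrows X$ whose graph is a linear subspace. Its *adjoint* is given by
$$\operatorname{gra}A^*=\{(y,y^*)\mid \langle y,x^*\rangle=\langle y^*,x\rangle,\ \forall (x,x^*)\in\operatorname{gra}A\}.$$
The *pairing* is the function $(x,x^*)\mapsto\langle x,x^*\rangle$. A linear relation is *skew* if the pairing vanishes on its graph.

**Definition 2.1.2** We call $A$ *(Borwein–Wiersma) decomposable* if $A=\partial f+S$, where $f$ is proper, lower semicontinuous and convex, and $S$ is skew and at most single-valued.

**Definition 2.1.3 (Spingarn)** Let $V$ be a closed subspace of $X$. The *partial inverse* $A_V$ is given by
$$\operatorname{gra}A_V=\{(P_Vx+P_{V^\perp}x^*,\ P_Vx^*+P_{V^\perp}x)\mid (x,x^*)\in\operatorname{gra}A\}.$$
We call $U_V=P_V-P_{V^\perp}$ a *reflection*.

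**Definition 2.1.4** A maximal monotone linear relation $A$ is *admissible* if some continuous linear map $\operatorname{gra}A\to\operatorname{gra}A^*$ preserves the pairing.

**Fact 2.1.5 (Yao)** *A maximal monotone linear relation with closed domain equals $\partial g+R$, where $g$ is proper, lower semicontinuous and convex, and $R\colon X\to X$ is linear, continuous and antisymmetric.*

*Proof.* See [12, Theorem 4.4.1]. ■

**Fact 2.1.6 (Bauschke–Wang–Yao)** *A maximal monotone linear relation $A$ is decomposable if and only if $\operatorname{dom}A\subset\operatorname{dom}A^*$.*

*Proof.* See [4, Theorem 3.7 and Lemma 4.4]. ■

**Fact 2.1.7 (Douglas)** *Let $L_1,L_2\colon X\to X$ be linear and continuous. Then $\operatorname{ran}L_1\subset\operatorname{ran}L_2$ if and only if $L_1=L_2Z$ for a continuous linear $Z$. Moreover, $\operatorname{ran}L_1=\operatorname{ran}|L_1^*|$.*

*Proof.* See [7, Theorem 1]. ■

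## 2.2 Properties of the Cayley transform

**Fact 2.2.1 (Minty)** *The formula*
$$\operatorname{gra}A=\{(u+Tu,\ u-Tu)\mid u\in X\}\tag{2.1}$$
*gives a bijection between maximal monotone linear relations $A$ and contractions $T\colon X\to X$.*

*Proof.* This is the linear case of Minty's parametrization [9], with $T=2(\mathrm{Id}+A)^{-1}-\mathrm{Id}$. ■

**From now on, $A$ is a maximal monotone linear relation**, $T$ is its Cayley transform as in (2.1), and
$$\Delta=\mathrm{Id}-T^*T,\qquad \Delta_*=\mathrm{Id}-TT^*,\qquad \kappa=\dim\ker T,\qquad\kappa_*=\dim\ker T^*.$$

**Lemma 2.2.2** *Let $V$ be a closed subspace of $X$. The following hold.*

(i) *$A^*$ and $A_V$ are maximal monotone, with Cayley transforms $T^*$ and $U_VT$.*

(ii) *$A_V$ is decomposable if and only if $\operatorname{ran}\Delta\subset\operatorname{ran}(U_V+T^*)$.*

(iii) *$A$ is admissible if and only if $\Delta=Z^*\Delta_*Z$ for a continuous linear $Z\colon X\to X$.*

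*Proof.* (i): The pair $(v+w,v-w)$ lies in $\operatorname{gra}A^*$ if and only if $\langle w,u\rangle=\langle v,Tu\rangle$ for all $u$, that is, $w=T^*v$. For $A_V$, insert (2.1) in Definition 2.1.3.

(ii): Put $K=U_VT$. By Fact 2.1.6, decomposability means $\operatorname{ran}(\mathrm{Id}+K)\subset\operatorname{ran}(\mathrm{Id}+K^*)$. Now use
$$\mathrm{Id}+K=(\mathrm{Id}+K^*)K+\Delta,\qquad \mathrm{Id}+K^*=(U_V+T^*)U_V.$$

(iii): The map $u\mapsto(u+Tu,u-Tu)$ is an isomorphism onto $\operatorname{gra}A$, and it turns the pairing into $\langle u,\Delta u\rangle$. The same holds for $A^*$ and $\Delta_*$. ■

**Lemma 2.2.3** *Let $K$ be a contraction on a real or complex Hilbert space. Then*
$$\|u-K^*u\|^2\le 2\|u\|\,\|u-Ku\|,\quad\forall u.$$
*The subspace $N=\ker(\mathrm{Id}-K)$ equals $\ker(\mathrm{Id}-K^*)$ and reduces $K$. If $\mathrm{Id}-K$ has closed range, then it is invertible on $N^\perp$.*

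*Proof.* Expanding the square gives $\|u-K^*u\|^2\le2\operatorname{Re}\langle u-Ku,u\rangle$. Applying this to $K$ and to $K^*$ shows that the kernels agree. Hence $\overline{\operatorname{ran}}(\mathrm{Id}-K)=N^\perp$. ■

For $0<\varepsilon<1$, let $M(\varepsilon)$ and $M_*(\varepsilon)$ be the spectral subspaces of $\Delta$ and $\Delta_*$ for $[0,\varepsilon[$. Set
$$d(\varepsilon)=\dim M(\varepsilon)^\perp,\qquad d_*(\varepsilon)=\dim M_*(\varepsilon)^\perp .$$
In the polar decomposition $T=W_0|T|$, the operator $W_0$ maps $(\ker T)^\perp$ isometrically onto $(\ker T^*)^\perp$ and intertwines $\Delta$ with $\Delta_*$. Thus $W_0$ and $T$ map $M(\varepsilon)$ onto $M_*(\varepsilon)$, and $T$ maps $M(\varepsilon)^\perp$ into $M_*(\varepsilon)^\perp$. Moreover, there is a cardinal $\nu(\varepsilon)$ with
$$d(\varepsilon)=\kappa+\nu(\varepsilon),\qquad d_*(\varepsilon)=\kappa_*+\nu(\varepsilon).\tag{2.2}$$

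**Lemma 2.2.4** *We have $\kappa\le\kappa_*$ if and only if $T=W|T|$ for a linear isometry $W\colon X\to X$. In this case $A$ is admissible.*

*Proof.* If $\kappa\le\kappa_*$, add to $W_0$ an isometry $\ker T\to\ker T^*$. Conversely, $T=W|T|$ gives $T^*W=|T|$. Hence $W$ maps $\ker T$ into $\ker T^*$, and $W^*\Delta_*W=\Delta$. ■

# Chapter 3. Continuous partial inverses

## 3.1 Balanced operators

**Definition 3.1.1** We call $A$ *balanced* if $d(\varepsilon)=d_*(\varepsilon)$ for some $\varepsilon\in\,]0,1[$, and *unbalanced* otherwise.

Note that $A$ is balanced if and only if $A^*$ is.

**Proposition 3.1.2** *Suppose that $d(\varepsilon)=d_*(\varepsilon)$. The following hold.*

(i) *There is an orthogonal operator $W$ such that, for every orthogonal $U$ and every unit vector $u$,*
$$\|(U+W)u\|\le\delta+\sqrt{8\delta/\varepsilon},\qquad\text{where }\delta=\|(U+T)u\|.\tag{3.1}$$

(ii) *There is a reflection $U$ such that $U+T$ is invertible and $\|(U+T)^{-1}\|\le8/\varepsilon$.*

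*Proof.* (i): The hypothesis allows us to extend $W_0|_{M(\varepsilon)}$ to an orthogonal operator $W$. Write $u=u_1+u_2$ with $u_1\in M(\varepsilon)$ and $u_2\perp M(\varepsilon)$. The vectors $(W-T)u_1$ and $(W-T)u_2$ are orthogonal, and
$$\|(W-T)u_1\|^2=\|(\mathrm{Id}-|T|)u_1\|^2\le\langle u_1,\Delta u_1\rangle,$$
$$\|(W-T)u_2\|^2\le4\|u_2\|^2\le\tfrac4\varepsilon\langle u_2,\Delta u_2\rangle .$$
Since $\langle u,\Delta u\rangle\le2(1-\|Tu\|)\le2\delta$, we get $\|(W-T)u\|^2\le8\delta/\varepsilon$. This gives (3.1).

(ii): Let $V$ be the spectral subspace of $W+W^*$ for $[0,2]$, and let $U=U_V$. Then $U$ commutes with $W$, so for unit vectors $u$,
$$\|(U+W)u\|^2=2+\langle u,U(W+W^*)u\rangle\ge2 .$$
If $\delta<\varepsilon/8$, then (3.1) gives $\sqrt2<9/8$, which is false. Hence $U+T=U(\mathrm{Id}+UT)$ is bounded below by $\varepsilon/8$. It is invertible by Lemma 2.2.3. ■

**Proposition 3.1.3** *Let $U$ be orthogonal on $X$, or unitary on the complexification of $X$. If $U-T$ has closed range, then $A$ is balanced.*

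*Proof.* Complexification does not change $d$ or $d_*$. By Lemma 2.2.3 applied to $U^*T$, the operator $L=T-rU$ is invertible for some $r\in\,]0,1[$ close to $1$.

Choose $\varepsilon>0$ with $r^2<1-\varepsilon$. The bijection $T\colon M(\varepsilon)\to M_*(\varepsilon)$ is bounded below by $\sqrt{1-\varepsilon}>r$. Hence the corner $P_{M_*(\varepsilon)}L|_{M(\varepsilon)}$ of $L$ is invertible. As $L$ is invertible too, the Schur complement of this corner is an isomorphism $M(\varepsilon)^\perp\to M_*(\varepsilon)^\perp$. ■

**Corollary 3.1.4** *Some partial inverse of $A$ is a continuous linear operator on $X$ if and only if $A$ is balanced. Such a partial inverse is decomposable.*

*Proof.* If $U_V+T$ is invertible, then $A_V=(\mathrm{Id}-U_VT)(\mathrm{Id}+U_VT)^{-1}$. Conversely, if $\operatorname{dom}A_V=X$, then $U_V+T$ is onto. Apply Propositions 3.1.2 and 3.1.3 and Fact 2.1.5. ■

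## 3.2 Unbalanced operators

**Lemma 3.2.1** *Suppose that $A$ is unbalanced. The following hold.*

(i) *The spectrum of $|\mathrm{Id}+T^*|$ is $[0,2]$.*

(ii) *For every finite-dimensional subspace $N\subset X$ and every $\delta>0$, there are orthonormal vectors $p,p'\in N^\perp$ with*
$$\|T^*p-p'\|+\|T^*p'+p\|\le\delta.$$

*Proof.* Let $z\in\mathbb C$ with $|z|=1$. By Proposition 3.1.3 applied to $A^*$, the range of $T^*-z\,\mathrm{Id}$ is not closed. So this operator is not bounded below on any closed subspace of finite codimension. Hence the complexification contains unit vectors $w_n\perp N$ with $T^*w_n-zw_n\to0$. By Lemma 2.2.3, also $Tw_n-\bar zw_n\to0$.

(i): We obtain $(\mathrm{Id}+T)(\mathrm{Id}+T^*)w_n-|1+z|^2w_n\to0$, and $|1+z|$ ranges over $[0,2]$.

(ii): Take $z=-i$ and write $\sqrt2\,w_n=p_n+ip_n'$. Then $p_n,p_n'\in N^\perp$, and the four vectors
$$T^*p_n-p_n',\qquad T^*p_n'+p_n,\qquad Tp_n+p_n',\qquad Tp_n'-p_n$$
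tend to $0$. From $\langle T^*p_n,p_n'\rangle=\langle p_n,Tp_n'\rangle$ we get $\|p_n\|^2-\|p_n'\|^2\to0$, so both norms tend to $1$. From $\langle T^*p_n,p_n\rangle=\langle p_n,Tp_n\rangle$ we get $\langle p_n,p_n'\rangle\to0$. Now orthonormalize $p_n,p_n'$ for large $n$. ■

**Lemma 3.2.2** *Suppose that $A$ is admissible and unbalanced, and that $\Delta$ is not compact. Then $\kappa<\kappa_*$ and $X$ is not separable.*

*Proof.* Fix $\varepsilon$ such that $d(\varepsilon)$ is infinite. Write $\Delta=Z^*\Delta_*Z$, and choose $\varepsilon'\in\,]0,\varepsilon]$ with $\varepsilon'\|Z\|^2<\varepsilon$. If $u\perp M(\varepsilon)$ and $Zu\in M_*(\varepsilon')$, then $\varepsilon\|u\|^2\le\varepsilon'\|Z\|^2\|u\|^2$, so $u=0$. Thus $P_{M_*(\varepsilon')^\perp}Z$ is injective on $M(\varepsilon)^\perp$, and
$$d(\varepsilon)\le d_*(\varepsilon').\tag{3.2}$$

Suppose that $\kappa\ge\kappa_*$. Since $A$ is unbalanced, (2.2) gives $d(\varepsilon')>d_*(\varepsilon')\ge\nu(\varepsilon')$. So the infinite cardinal $d(\varepsilon')=\kappa+\nu(\varepsilon')$ equals $\kappa$. Then $d_*(\varepsilon')<\kappa\le d(\varepsilon)$, contradicting (3.2).

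Hence $\kappa<\kappa_*$, and $\aleph_0\le d(\varepsilon)<d_*(\varepsilon)\le\dim X$. ■

# Chapter 4. Decomposable partial inverses

By Corollary 3.1.4, it remains to treat unbalanced operators. Lemma 2.2.2(ii) asks for a reflection that maps certain vectors $a$ to certain vectors $b$. This imposes two quadratic equations on $a$ and $b$. We solve the first by triangular factorization and the second by a fixed point argument.

## 4.1 Constructing a good subspace

The following is an elementary case of triangular factorization in the sense of Gohberg and Kreĭn [8].

**Lemma 4.1.1** *Fix a finite or infinite orthonormal basis $e_1,e_2,\dots$ of a real Hilbert space. To every symmetric $E$ with $\|E\|_2\le\frac18$ one can assign an upper triangular $K=K(E)$ such that*
$$(\mathrm{Id}+K)^*(\mathrm{Id}+K)=\mathrm{Id}+E,\qquad\|K\|_2\le\tfrac14 .$$
*Moreover, $K(0)=0$ and $\|K(E)-K(E')\|_2\le2\|E-E'\|_2$.*

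*Proof.* Let $\mathcal U$ erase the entries below the diagonal and halve the diagonal. It does not increase $\|\cdot\|_2$, and $\mathcal UH+(\mathcal UH)^*=H$ for symmetric $H$. The map $K\mapsto\mathcal U(E-K^*K)$ sends the ball $\|K\|_2\le\frac14$ into itself and has Lipschitz constant $\frac12$ there. Its fixed point has the stated properties. ■

The next proposition is the key step. It uses two standard devices: a block decomposition that makes given operators nearly tridiagonal, and an algebra of Wiener type on which triangular truncation is bounded.

**Proposition 4.1.2** *Suppose that $A$ is admissible and unbalanced, and that $\Delta$ is compact. Then $A$ has a decomposable partial inverse.*

*Proof.* We may assume that $\Delta\ne0$. Let $X_1=\overline{\operatorname{ran}}\,\Delta$. Choose an orthonormal basis $(e_j)$ of $X_1$ with $\Delta e_j=\mu_je_j$ and $1\ge\mu_1\ge\mu_2\ge\dots>0$. Operators on $X_1$ are also regarded as maps from $X_1$ into $X$. Write $\Delta=Z^*\Delta_*Z$ and set
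$$c=6(1+\|Z\|)^2+1,\qquad\lambda=4c .$$
Let $\eta\in\,]0,1[$. We shall require $\eta$ to be small in terms of $c$ alone.

Define $\Omega(x,y)=(y,-x)$ on $X\times X$. For continuous linear maps $\zeta=(a,b)$ and $\zeta'=(a',b')$ from $X_1$ to $X\times X$, put
$$\omega(\zeta,\zeta')=\zeta^*\Omega\zeta'=a^*b'-b^*a' .$$
Then $\omega(\zeta',\zeta)=-\omega(\zeta,\zeta')^*$. Finally, let
$$\zeta_0=(Z-T,\ \mathrm{Id}-T^*Z)|_{X_1},\qquad\text{so that }\|\zeta_0\|\le\sqrt2\,(1+\|Z\|).$$

*Step 1: Blocks and auxiliary vectors.* We choose integers $0=n_0<n_1<\cdots$ and vectors $t_i,t_i'$ by induction. Suppose that $n_{k-1}$ and $t_i,t_i'$ for $i\le n_{k-1}$ are known. Let $\Xi_k$ be the finite list of vectors
$$\zeta_0e_i,\quad(t_i,-t_i'),\quad(t_i',t_i)\qquad(i\le n_{k-1}).$$
By Bessel's inequality, there is $n_k>n_{k-1}$ with
$$\sum_{\xi\in\Xi_k}\ \sum_{j>n_k}\langle\xi,\Omega\zeta_0e_j\rangle^2\le4^{-k}.\tag{4.1}$$
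If $\dim X_1<\infty$, we take $n_1=\dim X_1$ and stop after the first stage.

Next use Lemma 3.2.1(ii) to choose, one after another, orthonormal pairs $t_i,t_i'$ for $n_{k-1}<i\le n_k$. We take each pair orthogonal to all earlier pairs and to both components of $\zeta_0e_j$ for all $j\le n_k$. We also arrange that
$$\sum_{n_{k-1}<i\le n_k}\big(\|T^*t_i-t_i'\|+\|T^*t_i'+t_i\|\big)\le\tfrac12\eta^24^{-k}\mu_{n_k}.\tag{4.2}$$

Let $P_k$ be the projector of $X_1$ onto $\operatorname{span}\{e_i\mid n_{k-1}<i\le n_k\}$, with $P_k=0$ if there is no $k$th block. Define isometries $t,t'\colon X_1\to X$ by $te_i=t_i$ and $t'e_i=t_i'$. Their ranges are orthogonal.

We have $\langle t_i,\Delta_*t_i\rangle\le2(1-\|T^*t_i\|)\le2\|T^*t_i-t_i'\|$, and similarly for $t_i'$. So (4.2) yields
$$\|T^*t-t'\|_2\le\eta,\qquad\|T^*t'+t\|_2\le\eta,\tag{4.3}$$
$$\|\Delta_*^{1/2}sP_k\|_2^2\le\eta^24^{-k}\mu_{n_k},\qquad s\in\{t,t'\}.\tag{4.4}$$
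The maps $\tau=(t,-t')$ and $\tau'=(t',t)$ have norm $\sqrt2$ and satisfy
$$\omega(\tau,\tau)=\omega(\tau',\tau')=0,\qquad\omega(\tau,\tau')=2\,\mathrm{Id}.\tag{4.5}$$

*Step 2: A Banach algebra.* For a continuous linear operator $H$ on $X_1$, set
$$\|H\|_w=\sum_{m\in\mathbb Z}\sup_k\|P_{k+m}HP_k\|,\qquad
\|H\|_{\mathcal A}=\inf_{H=H'+H''}\big(\|H'\|_w+\|H''\|_2\big).$$
The operators with $\|H\|_w<\infty$ form a Banach algebra, and $\|H\|\le\|H\|_w$. The Hilbert–Schmidt operators form an ideal. Hence $\mathcal A=\{H\mid\|H\|_{\mathcal A}<\infty\}$ is a Banach algebra, with
$$\|H\|\le\|H\|_{\mathcal A}=\|H^*\|_{\mathcal A}\le\|H\|_2 .$$

Let $\mathcal L$ erase the blocks $P_kHP_l$ with $k<l$ and halve those with $k=l$. It increases neither $\|\cdot\|_w$ nor $\|\cdot\|_2$, so it is a contraction on $\mathcal A$. Moreover,
$$\mathcal LH-(\mathcal LH)^*=H\quad\text{whenever }H^*=-H.\tag{4.6}$$

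Consider
$$H_0=\omega(\zeta_0,\zeta_0),\qquad H_1=\omega(\tau,\zeta_0),\qquad H_2=\omega(\tau',\zeta_0).$$
For each $H$ among these, (4.1) shows that the blocks $P_kHP_l$ with $l\ge k+2$ have total squared Hilbert–Schmidt norm at most $\frac13$. The blocks with $l\le k-2$ vanish for $H_1$ and $H_2$, by the orthogonality in Step 1. For $H_0$ they obey the bound $\frac13$, by antisymmetry. The remaining three diagonals have $\|\cdot\|_w$-norm at most $3\|H\|\le6(1+\|Z\|)^2$. Therefore
$$\|H_0\|_{\mathcal A},\ \|H_1\|_{\mathcal A},\ \|H_2\|_{\mathcal A}\le c.\tag{4.7}$$

Our unknown will range over the closed set
$$\mathcal B=\{\Gamma\in\mathcal A\mid\|\Gamma\|_{\mathcal A}\le2c,\ \ P_k\Gamma P_l=0\text{ for }k<l\}.$$
Call an operator-valued map $\Phi$ on $\mathcal B$ *small* if
$$\|\Phi(\Gamma)\|_2\le C\eta,\qquad\|\Phi(\Gamma)-\Phi(\Gamma')\|_2\le C\eta\|\Gamma-\Gamma'\|_{\mathcal A},$$
where $C$ depends only on $c$. Sums, adjoints and products of small maps are small. So is the product of a small map with a map that is bounded and Lipschitz in operator norm, with constants depending only on $c$.

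*Step 3: The equation $a^*a=b^*b$.* For $\Gamma\in\mathcal B$, put
$$Y=Z|_{X_1}+\lambda t+t'\Gamma .$$
Define $O,F\colon X_1\to X$ by
$$Oe_j=\mu_j^{-1/2}\Delta_*^{1/2}Ze_j,\qquad Fe_j=\mu_j^{-1/2}\Delta_*^{1/2}(\lambda t+t'\Gamma)e_j .$$
Since $Z^*\Delta_*Z=\Delta$, the map $O$ is an isometry. If $s\in\{t,t'\}$, and $D$ is continuous and linear with $P_kDP_l=0$ for $k<l$, then (4.4) gives
$$\sum_j\mu_j^{-1}\|\Delta_*^{1/2}sDe_j\|^2\le\|D\|^2\sum_l\mu_{n_l}^{-1}\sum_{k\ge l}\eta^24^{-k}\mu_{n_k}\le\eta^2\|D\|^2 .$$
Taking $D=\mathrm{Id}$, $D=\Gamma$ and $D=\Gamma-\Gamma'$ shows that $F$ is well defined and small. Hence
$$E=O^*F+F^*O+F^*F$$
is small. We require $\eta$ to be so small that $\|E\|_2\le\frac18$ on $\mathcal B$. Then $K=K(E)$ from Lemma 4.1.1 is small.

Define $\widetilde K$ by its entries $\widetilde K_{ij}=(\mu_j/\mu_i)^{1/2}K_{ij}$. Only entries with $i\le j$ occur, and for these the factor is at most $1$. So $\widetilde K$ is small and $\|\widetilde K\|_2\le\frac14$. Thus $G=\mathrm{Id}+\widetilde K$ is invertible on $X_1$.

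On $X_1$ we have
$$\Delta_*^{1/2}Y=(O+F)\Delta^{1/2},\qquad\Delta^{1/2}G=(\mathrm{Id}+K)\Delta^{1/2}.$$
Therefore $Y^*\Delta_*Y=\Delta^{1/2}(\mathrm{Id}+E)\Delta^{1/2}=G^*\Delta G$. Set
$$a=Y-TG,\qquad b=G-T^*Y .$$
Expanding, we obtain for every $\Gamma\in\mathcal B$ that
$$a^*a-b^*b=Y^*\Delta_*Y-G^*\Delta G=0,\qquad b+T^*a=\Delta G.\tag{4.8}$$

*Step 4: The equation $a^*b=b^*a$.* We have $(a,b)=\zeta_0+\lambda\tau+\tau'\Gamma+\rho$, where
$$\rho=\big(-T\widetilde K,\ \ \widetilde K-\lambda(T^*t-t')-(T^*t'+t)\Gamma\big)$$
is small by (4.3). Using (4.5), we get
$$a^*b-b^*a=2\lambda(\Gamma-\Gamma^*)+H(\Gamma),\tag{4.9}$$
where
$$H(\Gamma)=H_0+\lambda(H_1-H_1^*)+(\Gamma^*H_2-H_2^*\Gamma)+H_3(\Gamma).$$
Here $H_3$ collects the terms that contain $\rho$. It is antisymmetric and small. We require $C\eta\le1$ for its constant $C$. Then (4.7) and $\lambda=4c$ give
$$\|H(\Gamma)\|_{\mathcal A}\le c+8c^2+4c^2+1\le16c^2,$$
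$$\|H(\Gamma)-H(\Gamma')\|_{\mathcal A}\le3c\,\|\Gamma-\Gamma'\|_{\mathcal A}.$$
Hence $\Gamma\mapsto-\frac1{2\lambda}\mathcal LH(\Gamma)$ maps $\mathcal B$ into itself with Lipschitz constant $\frac38$. Let $\Gamma$ be its fixed point. By (4.6) and (4.9), $a^*b=b^*a$.

*Step 5: The subspace.* By Steps 3 and 4, $(a+b)^*(a-b)=0$. Let $V=\overline{\operatorname{ran}}\,(a+b)$. Then $U_V(a+b)=a+b$ and $U_V(a-b)=b-a$, so $U_Va=b$. By (4.8),
$$(U_V+T^*)a=\Delta G .$$
Since $G$ maps onto $X_1$, this gives $\operatorname{ran}\Delta\subset\operatorname{ran}(U_V+T^*)$. By Lemma 2.2.2(ii), $A_V$ is decomposable. ■

## 4.2 The first main result

**Theorem 4.2.1** *Let $A\colon X\rightrightarrows X$ be maximal monotone with a linear graph. Then the following are equivalent.*

(i) *$A_V$ is decomposable for some closed subspace $V$ of $X$.*

(ii) *There is a continuous linear bijection $\Theta$ of $X\times X$ that preserves the pairing, such that $\Theta(\operatorname{gra}A)$ is the graph of a decomposable operator.*

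(iii) *Some continuous linear map $\operatorname{gra}A\to\operatorname{gra}A^*$ preserves the pairing.*

(iv) *At least one of the following holds:*

- (a) *$\kappa\le\kappa_*$;*
- (b) *$A$ is balanced;*
- (c) *$\Delta$ is compact of infinite rank, and its positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, counted with multiplicity, satisfy $\inf_j\mu_{j+1}/\mu_j>0$.*

*Proof.* "(i)⇒(ii)": The map in Definition 2.1.3 is such a bijection.

"(ii)⇒(iii)": The orthogonal complement of $\operatorname{gra}A$ for the bilinear form $\langle x,y^*\rangle+\langle y,x^*\rangle$ is $\operatorname{gra}(-A^*)$. So $A$ is admissible if and only if a continuous linear map from $\operatorname{gra}A$ to this complement reverses the sign of the pairing. This property is invariant under $\Theta$, and so is maximal monotonicity. We may therefore assume that $A$ is decomposable.

By Facts 2.1.6 and 2.1.7, $\mathrm{Id}+T=(\mathrm{Id}+T^*)Z$ for a continuous linear $Z$. For $x=u+Tu$ we have $u-Tu\in Ax$ and $Zu-T^*Zu\in A^*x$. By the definition of $A^*$, these two vectors have the same inner product with $x$. That is, $\langle u,\Delta u\rangle=\langle Zu,\Delta_*Zu\rangle$. Apply Lemma 2.2.2(iii).

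"(iii)⇒(i)": We consider three cases.

Case 1: $A$ is balanced. Apply Corollary 3.1.4.

Case 2: $A$ is unbalanced and $\Delta$ is compact. Apply Proposition 4.1.2.

By Lemma 3.2.2, these two cases prove the implication in every separable space.

Case 3: $A$ is unbalanced and $\Delta$ is not compact. By Lemmas 3.2.2 and 2.2.4, $T=W|T|$ with an isometry $W$. By Zorn's lemma, $X$ is an orthogonal sum of separable subspaces $X_\alpha$ that reduce both $W$ and $|T|$. Lemma 2.2.4 applies to the restriction of $T$ to any orthogonal sum of these subspaces. For $n\ge0$, let
$$I_n=\{\alpha\mid2^{-n-1}<\|\Delta|_{X_\alpha}\|\le2^{-n}\}.$$
We split $X$ into parts. On each part we find a reflection $U$ and a continuous linear $L$ with $\Delta=(U+T^*)L$.

- For each infinite $I_n$, take the part $\bigoplus_{\alpha\in I_n}X_\alpha$. Its dimension is $\operatorname{card}I_n$. With $\varepsilon=2^{-n-1}$, the restriction of $T$ satisfies $\operatorname{card}I_n\le d(\varepsilon)\le d_*(\varepsilon)\le\operatorname{card}I_n$. Proposition 3.1.2(ii) gives a reflection $U$ for which $L=(U+T^*)^{-1}\Delta$ has norm at most $16$.
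- The $X_\alpha$ belonging to the finite sets $I_n$ together form one separable part. The restriction to it is admissible, so the separable case, Lemma 2.2.2(ii) and Fact 2.1.7 give $U$ and $L$.
- On the remaining part $\Delta=0$. Take $U=\mathrm{Id}$ and $L=0$.

The operators $L$ are uniformly bounded. Taking direct sums gives $\Delta=(U+T^*)L$ on $X$, where $U$ is a reflection. Apply Lemma 2.2.2(ii).

"(iii)⇔(iv)": If (a) or (b) holds, then so does (iii), by Lemma 2.2.4 or by Corollary 3.1.4 and the implications above. So assume that $\kappa>\kappa_*$ and that $A$ is unbalanced. We must show that (iii) is equivalent to (c).

Both statements imply that $\Delta$ is compact, the first by Lemma 3.2.2. So assume this as well. Then $m=\kappa-\kappa_*$ is a positive integer. List the positive eigenvalues of $\Delta$ as $1=\mu_1\ge\mu_2\ge\cdots$, followed by zeros if the rank is finite. By the polar decomposition, $\Delta_*$ is compact and its list is $(\mu_{j+m})_{j\ge1}$.

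If $\Delta=Z^*\Delta_*Z$, the minimax principle gives
$$\mu_j\le\|Z\|^2\mu_{j+m}\le\|Z\|^2\mu_{j+1},\quad\forall j,$$
and (c) follows. Conversely, assume (c). Choose orthonormal sequences $(e_j)$ and $(f_j)$ with $\Delta e_j=\mu_je_j$ and $\Delta_*f_j=\mu_{j+m}f_j$. Put $Ze_j=(\mu_j/\mu_{j+m})^{1/2}f_j$, and $Z=0$ on $\ker\Delta$. Then $Z$ is continuous and $Z^*\Delta_*Z=\Delta$. ■

**Corollary 4.2.2** *Let $A\colon X\rightrightarrows X$ be maximal monotone with a linear graph. Then at least one of $A$ and $A^*$ has a decomposable partial inverse.*

*Proof.* Passing to $A^*$ exchanges $\kappa$ and $\kappa_*$. So one of the two operators satisfies Theorem 4.2.1(iv)(a). ■

## 4.3 Examples

Let $X=\ell^2$, with its standard basis $(e_j)$. The first example shows that the adjoint cannot be omitted from Corollary 4.2.2.

**Example 4.3.1** *Let $Te_1=0$ and $Te_{j+1}=e_j$. Then $A$ is unbalanced and has no decomposable partial inverse.*

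*Proof.* Here $\Delta$ has rank one and $\Delta_*=0$. Apply Lemma 2.2.2(iii) and Theorem 4.2.1. ■

The second example shows that alternative (c) is needed.

**Example 4.3.2** *Let $1=\mu_1>\mu_2\ge\mu_3\ge\dots>0$ be summable, and let*
$$Te_1=0,\qquad Te_{j+1}=(1-\mu_{j+1})^{1/2}e_j .$$
*Then $A$ is unbalanced, and neither $A$ nor $A^{-1}$ is decomposable. If $\mu_j=2^{1-j}$, then $A$ has a decomposable partial inverse. If $\mu_j=1/j!$, then it has none.*

*Proof.* We have $\Delta e_j=\mu_je_j$ and $\Delta_*e_j=\mu_{j+1}e_j$. So $\kappa=1$, $\kappa_*=0$, and $d(\varepsilon)=d_*(\varepsilon)+1<\infty$ for all $\varepsilon$.

A solution of $(T^*\pm\mathrm{Id})w=e_1$ would satisfy $|w_j|^2=\prod_{i=2}^j(1-\mu_i)$, which does not tend to $0$. By Lemma 2.2.2(ii), neither $A=A_X$ nor $A^{-1}=A_{\{0\}}$ is decomposable. The last two assertions follow from Theorem 4.2.1(iv). ■

# Chapter 5. Decompositions in two steps

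By Theorem 4.2.1(ii), no continuous linear change of variables that preserves the pairing can repair Example 4.3.1. If we may subtract an unbounded skew-adjoint operator, no exception remains. Here *skew-adjoint* means linear, densely defined, single-valued and $S^*=-S$.

We use that every infinite-dimensional real Hilbert space carries an orthogonal operator $J$ with $J^*=-J$. To obtain one, split an orthonormal basis into pairs and rotate each pair by $\pi/2$.

## 5.1 The second main result

**Theorem 5.1.1** *Let $A\colon X\rightrightarrows X$ be maximal monotone with a linear graph. Then there are a skew-adjoint operator $S$ with $\operatorname{dom}A\subset\operatorname{dom}S$, and a maximal monotone linear relation $B$ with closed domain, such that $A=S+B^{-1}$. Consequently,*
$$A=S+(\partial g+R)^{-1},$$
*where $g$ is proper, lower semicontinuous and convex, and $R$ is linear, continuous and antisymmetric. Such a pair $(S,B)$ exists with $S$ continuous if and only if $A$ is balanced.*

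*Proof.* Once $B$ is found, Fact 2.1.5 gives $B=\partial g+R$.

The continuous antisymmetric operators are exactly the operators $S=(\mathrm{Id}+U)^{-1}(\mathrm{Id}-U)$, where $U$ is orthogonal and $\mathrm{Id}+U$ is invertible. For such $S$, the bijection $(x,x^*)\mapsto(x^*-Sx,x)$ preserves the pairing. Hence $B=(A-S)^{-1}$ is maximal monotone. By (2.1) and the identity
$$(\mathrm{Id}+U)(\mathrm{Id}-T)-(\mathrm{Id}-U)(\mathrm{Id}+T)=2(U-T),$$
we have
$$\operatorname{dom}B=(\mathrm{Id}+U)^{-1}\operatorname{ran}(U-T).\tag{5.1}$$
If this subspace is closed, then $A$ is balanced by Proposition 3.1.3. This proves the "only if" part. For existence, we consider two cases.

Case 1: $A$ is balanced. Take $W$ from Proposition 3.1.2(i). Let $X_+$ be the spectral subspace of $W+W^*$ for $[0,2]$, which reduces $W$. Put $U=\mathrm{Id}$ on $X_+^\perp$, where $\langle u,(U-W)u\rangle\ge\|u\|^2$.

If $\dim X_+<\infty$, put $U=\mathrm{Id}$ on $X_+$ too. Otherwise put $U=-\frac12\mathrm{Id}+\frac{\sqrt3}2J$ on $X_+$, so that $\langle u,(W-U)u\rangle\ge\frac12\|u\|^2$ there.

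In both situations $U$ is orthogonal, $\mathrm{Id}+U$ is invertible, and $U-W$ is bounded below on a closed subspace of finite codimension. By (3.1) applied to $-U$, the operator $U-T$ is bounded below on the same subspace. So its range is closed, and $\operatorname{dom}B$ is closed by (5.1).

Case 2: $A$ is unbalanced. Let $X_A=\overline{\operatorname{dom}A}$. For $n\ge0$, let $N_n$ be the spectral subspace of $|\mathrm{Id}+T^*|$ for $]2^{-n},2^{1-n}]$. By Lemma 3.2.1(i), each $N_n$ is infinite-dimensional, so it carries an antisymmetric orthogonal operator $J_n$. By Fact 2.1.7, $\operatorname{dom}A=\operatorname{ran}|\mathrm{Id}+T^*|$. Thus $X_A=\bigoplus_nN_n$ and
$$\operatorname{dom}A=\Big\{x\in X_A\ \Big|\ \sum_n4^n\|P_{N_n}x\|^2<\infty\Big\}.$$
Hence $S_0=\bigoplus_n2^nJ_n$ is skew-adjoint in $X_A$. Its domain is $\operatorname{dom}A$, and it has a continuous inverse defined on $X_A$.

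By (2.1) and Lemma 2.2.3, $A0=\ker(\mathrm{Id}+T)=X_A^\perp$. So $Ax=Qx+X_A^\perp$ for a linear map $Q\colon\operatorname{dom}A\to X_A$. Its graph $\operatorname{gra}A\cap(X_A\times X_A)$ is closed. By the closed graph theorem, $QS_0^{-1}$ is continuous on $X_A$.

Choose $r>\|QS_0^{-1}\|$. Let $S$ be the direct sum of $rS_0$ and the zero operator on $X_A^\perp$. Then $S$ is skew-adjoint, and
$$B=(A-S)^{-1}=S_0^{-1}\big(QS_0^{-1}-r\,\mathrm{Id}\big)^{-1}P_{X_A}$$
is linear, continuous and defined on all of $X$. It is monotone because $A-S$ is, and hence it is maximal monotone. Since $\operatorname{dom}A\subset\operatorname{dom}S$, we have $A=S+B^{-1}$. ■

# Chapter 6. Future work

- Conditions (ii) and (iii) of Theorem 4.2.1 make sense in reflexive Banach spaces. Are they equivalent there?
- The subspace in Proposition 4.1.2 comes from a fixed point iteration. Can it be given in closed form, for instance in Example 4.3.2 with $\mu_j=2^{1-j}$?
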